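\documentclass[3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[vlined]{algorithm2e}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\goal}{\mathcal{G}}
\newcommand{\tests}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{The Approximability of Bribery and the Margin of Victory\\ in Schulze Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Schulze voting with unweighted voters, bribery and the margin of victory can be approximated within any factor $1+\varepsilon$ in quasi-polynomial time, and in polynomial time if the optimum is at least a constant fraction of the electorate. In general, polynomial time suffices for ratio $O(\log m)$ with $m$ candidates, and for ratio $2+o(1)$ when the optimum grows faster than $\log m$. Under the Almost-Exponential Time Hypothesis, the constant $2$ is optimal, and the logarithmic ratio and the quasi-polynomial running time are nearly optimal.
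\end{abstract}

\begin{keyword}
Schulze voting; bribery; margin of victory; approximation algorithms
\end{keyword}
\end{frontmatter}

\section{Introduction}

Schulze's rule \cite{schulze} decides an election by comparing strongest paths in the graph of pairwise majorities. It is among the most widely used Condorcet methods, so it matters how hard its outcome is to tamper with.

In \emph{manipulation}, the dishonest voters are given and only their votes have to be chosen. This is easy. Parkes and Xia \cite{px} gave polynomial algorithms for one constructive manipulator and for destructive coalitions, Gaspers \emph{et al.} \cite{gknw} did so for constructive coalitions, and M\"uller and Kosub \cite{mk} extended this to weighted voters and any number of candidates. In \emph{bribery} \cite{fhh}, one must also choose whose votes to change. For Schulze voting, this is NP-hard \cite{px}, and so is computing the \emph{margin of victory}, the least number of changed votes that alters the set of winners \cite{rrs}.

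These results leave open whether choosing the voters is a real obstacle, since an attacker rarely needs the exact optimum. Neither does an auditor, who uses the margin of victory to decide how many ballots to inspect. Approximations have been studied for several other rules, both for the margin of victory \cite{xia,dn} and for variants of bribery \cite{khh,fms}. We are not aware of earlier approximation guarantees for Schulze voting.

We determine the approximability of these problems almost exactly. Consider $n$ unweighted voters who rank $m$ candidates, and let $\OPT$ be the optimum for constructive bribery, destructive bribery (each in either winner model), or the margin of victory. Our main algorithm finds a solution of size $(1+\varepsilon)\OPT$ in time
\[
n^{O(1)}\cdot m^{O(\varepsilon^{-2}\log(2n/\OPT))}.
\]
For fixed $\varepsilon$, this is always quasi-polynomial, and it is polynomial if $\OPT=\Omega(n)$, a case in which the exact problem remains NP-hard. On all instances, polynomial time suffices for size $\OPT+\varepsilon n$ and for size $2\,\OPT+O(\sqrt{\OPT\log m}+\log m)$.

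Assuming Manurangsi's Almost-Exponential Time Hypothesis (Almost-ETH) \cite{man}, little more is possible. No ratio $2-\varepsilon$ is attainable in time $(nm)^{O((\log n)^\rho)}$ with $\rho<1$, even if $\OPT$ exceeds any fixed power of $m$, and no ratio $O((\log m)^{1-\varepsilon})$ is attainable in polynomial time. Thus, for large optima, the complexity jumps from polynomial to quasi-polynomial at ratio $2$. Finally, although weights do not make manipulation hard \cite{mk}, we show that they make bribery NP-hard to approximate within any constant.

The algorithms reduce bribery to manipulation, as Keller \emph{et al.} \cite{khh} did for scoring rules. They rest on the fact that Schulze manipulators can always vote identically \cite{gknw,mk}. We use this as a stability property: $W$ copies of one vote compensate for an error of up to $W$ in all pairwise comparisons at once. It therefore suffices to know the pairwise statistics of the bribed voters approximately.

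\section{The Schulze voting rule}\label{sec:rule}

\emph{Voting.}
Let $X$ be a set of $m\ge2$ candidates and $E$ the set of ordered pairs of distinct candidates, called edges. A \emph{vote} is a bijection $\pi:X\to\{1,\dots,m\}$; it ranks $x$ above $y$ if $\pi(x)>\pi(y)$. In that case we put $\chi_\pi(x,y)=1$ and $\chi_\pi(y,x)=-1$. A \emph{profile} is a sequence $P=(\pi_1,\dots,\pi_n)$ of votes. Voters are unweighted except in Proposition~\ref{prop:weights}. We write $\log$ for the binary logarithm.

\bigskip

\emph{Weighted majority graph.}
A \emph{weight function} is a map $\omega:E\to\mathbb R$ with $\omega(x,y)=-\omega(y,x)$. The weighted majority graph of $P$ is the complete directed graph $(X,E)$ with weight function $\omega_P=\sum_i\chi_{\pi_i}$. We write $\|\omega\|_\infty=\max_{e\in E}|\omega(e)|$.

\bigskip

\emph{Schulze method.}
The strength of a path is its least edge weight, and $S[\omega](x,y)$ is the greatest strength of an $(x,y)$-path. Candidate $c$ is a \emph{winner} if $S[\omega](c,x)\ge S[\omega](x,c)$ for all $x\ne c$. It is the \emph{unique winner} if and only if all these inequalities are strict \cite{px}.

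\bigskip

\emph{Goals.}
We consider five goals. Four refer to a given candidate $c$: that $c$ is (G1) a winner, (G2) the unique winner, (G3) not a winner, (G4) not the unique winner. The fifth, (G5), is that the set of winners differs from that of the original profile. We identify a goal with the set $\goal$ of weight functions that meet it. Then (G5) is a union of $m$ goals of types (G1) and (G3), and every goal is closed under multiplication by positive numbers.

\begin{proposition}[\cite{px,gknw,mk}]\label{prop:manip}
Given a profile, a goal, and a number $W$, one can find $W$ further votes whose addition meets the goal, or determine that there are none, in time polynomial in $m$, $W$, and the number of votes.
\end{proposition}

For (G5), this follows by trying each of the $m$ goals. The next lemma is the form of the identical-vote property that we need. Its constructive case is the argument of Gaspers \emph{et al.} \cite[Sect.~3]{gknw}, carried out for real weights.

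\begin{lemma}\label{lem:absorb}
For every goal $\goal$ and every $\omega^*\in\goal$, there is a vote $\zeta$ such that $\omega+W\chi_\zeta\in\goal$ for all weight functions $\omega$ and all $W\ge\|\omega-\omega^*\|_\infty$.
\end{lemma}

\begin{proof}
Whatever $\zeta$ is, the function $\omega'=\omega+W\chi_\zeta$ satisfies $\omega'(x,y)\ge\omega^*(x,y)$ and $\omega'(y,x)\le\omega^*(y,x)$ whenever $\zeta$ ranks $x$ above $y$. It suffices to treat (G1)--(G4). Let $\trianglerighteq$ stand for $\ge$ in (G1) and (G4), and for $>$ in (G2) and (G3).

For (G1) and (G2), put $U(x)=S[\omega^*](x,c)$ and $U(c)=\infty$. We build $\zeta$ from the top, starting with $c$. Let $x$ be an unranked candidate with maximum $U(x)$. Some $(c,x)$-path has only edges of weight $\trianglerighteq U(x)$. Its first unranked candidate $z$ satisfies $U(z)\ge U(x)$, since it can reach $c$ through $x$. Hence $U(z)=U(x)$, and we rank $z$ next. In the resulting vote, $U$ is non-increasing from top to bottom, and each $z\ne c$ has a candidate $y$ above it with $\omega^*(y,z)\trianglerighteq U(z)$. Following these edges gives $S[\omega'](c,x)\trianglerighteq U(x)$ for all $x\ne c$.

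On the other hand, every $(x,c)$-path has an edge $(z,y)$ with $U(z)\le U(x)<U(y)$. From $U(z)\ge\min\{\omega^*(z,y),U(y)\}$ we get $\omega^*(z,y)\le U(z)$. As $\zeta$ ranks $y$ above $z$, also $\omega'(z,y)\le U(z)$. Thus $S[\omega'](x,c)\le U(x)$, and $\omega'\in\goal$.

For (G3) and (G4), choose $x$ with $S[\omega^*](x,c)\trianglerighteq t$, where $t=S[\omega^*](c,x)$. Let $A$ consist of $c$ and all candidates reachable from $c$ along edges of $\omega^*$-weight greater than $t$. Then $x\notin A$. Let $d$ be the last candidate outside $A$ on a strongest $(x,c)$-path. Let $\zeta$ rank $X\setminus A$ first, then the candidates following $d$ on this path in their order, and then the rest. The edges of the $(d,c)$-subpath do not lose weight, and those leaving $A$ do not gain weight. So $S[\omega'](d,c)\trianglerighteq t\ge S[\omega'](c,d)$.
\end{proof}

\section{Approximating Bribery and the Margin of Victory}\label{sec:alg}

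We study the following problem.

\bigskip

\noindent
\begin{tabular}{p{.12\linewidth}p{.8\linewidth}}
\textsl{Problem:} & \textsc{Schulze Bribery}\\
\textsl{Instance:} & A candidate set $X$, a profile $P$ of $n\ge1$ votes, and a goal $\goal$\\
\textsl{Task:} & Replace as few votes as possible so that the resulting profile meets $\goal$
\end{tabular}

\bigskip

A replacement that meets the goal is a \emph{solution}. Its \emph{size} is the number of replaced votes, and $\OPT$ is the minimum size. For (G5), $\OPT$ is the margin of victory. Replacing all votes by one suitable vote is always a solution. The case $\OPT=0$ is recognized by computing the winners, so we assume $1\le\OPT\le n$. The following theorems hold for all five goals, and all algorithms are deterministic.

\begin{theorem}\label{thm:scheme}
For every $\varepsilon\in(0,1]$, a solution of size at most $(1+\varepsilon)\OPT$ can be found in time $n^{O(1)}\cdot m^{O(\varepsilon^{-2}\log(2n/\OPT))}$.
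\end{theorem}

\begin{theorem}\label{thm:two}
A solution of size $2\,\OPT+O(\sqrt{\OPT\log m}+\log m)$ can be found in polynomial time.
\end{theorem}

The idea is to remove voters fractionally, and only to get close to the goal. Subsection~\ref{sec:complete} turns such a removal into a solution; removing nobody already yields Theorem~\ref{thm:two}. Subsection~\ref{sec:guess} constructs a short list of fractional removals, one of which imitates an optimal set of bribed voters. This yields Theorem~\ref{thm:scheme}.

\subsection{Computing a solution from a sketch}\label{sec:complete}

\emph{Notation.}
Let $\lambda=\lceil\log m\rceil$. For $p\in\mathbb R^n$, put $|p|=\sum_ip_i$ and $\omega_p=\sum_ip_i\chi_{\pi_i}$. Let $\one$ be the all-ones vector. The set $\tests\subseteq\{-1,1\}^n$ of \emph{tests} consists of $\one$, $-\one$, and the vectors $(\chi_{\pi_1}(e),\dots,\chi_{\pi_n}(e))$ for $e\in E$. It is closed under negation and has at most $m^2$ elements. We use the seminorm
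\[
\|p\|=\max_{a\in\tests}\,\langle a,p\rangle=\max\{\,|p|,\,-|p|,\,\|\omega_p\|_\infty\}.
\]
A vector $p\in[0,1]^n$ is a \emph{$t$-sketch} if $|p|\le t$ and $\|\omega_{\one-p}-\omega^*\|_\infty\le t$ for some $\omega^*\in\goal$.

\begin{lemma}\label{lem:sketch}
Let $s\in\{0,1\}^n$ indicate the votes replaced in a solution of size $k$. Then every $p\in[0,1]^n$ is a $(k+\|p-s\|)$-sketch. In particular, the zero vector is a $2k$-sketch.
\end{lemma}

\begin{proof}
The weight function $\omega^*\in\goal$ of the solution arises from $\omega_{\one-s}$ by adding $k$ votes. Hence $s$ is a $k$-sketch. Now use the triangle inequality and $\|s\|=k$.
\end{proof}

We round by Raghavan's method of pessimistic estimators \cite{rag}.

\begin{lemma}\label{lem:round}
Given rational $q\in[0,1]^n$ and $\theta\in(0,1/2]$, a vector $z\in\{0,1\}^n$ with $\|z-q\|\le4\theta|q|+4\lambda/\theta$ can be computed in polynomial time.
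\end{lemma}

\begin{proof}
The function
\[
\Phi(z)=\sum_{a\in\tests}\ \prod_{i=1}^n\bigl(1+\theta a_i(z_i-q_i)\bigr)
\]
is affine in each coordinate, and $\Phi(q)\le m^2$. Starting from $q$, set one coordinate after another to $0$ or $1$ without increasing $\Phi$. All products are positive, so in the end each is at most $m^2$. Take a test $a$ with $\langle a,z-q\rangle=\|z-q\|$. Since $\ln(1+u)\ge u-u^2$ for $-1/2\le u\le1/2$, and $(z_i-q_i)^2\le z_i+q_i$, we obtain
\[
\theta\|z-q\|\le2\ln m+\theta^2(|z|+|q|)\le2\lambda+\theta^2(2|q|+\|z-q\|).
\]
The claim follows because $\theta\le1/2$.
\end{proof}

\begin{lemma}\label{lem:complete}
Given rational $\theta\in(0,1/16]$ and $t$, and a rational $t$-sketch $p$, a solution of size at most $(1+24\theta)t+24\lambda/\theta$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Put
\[
T=\frac{t+8\lambda/\theta}{1-8\theta},\qquad \Delta=4\theta T+\frac{4\lambda}{\theta}.
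\]
Then $T=t+2\Delta$ and $T-t\le16\theta t+16\lambda/\theta$. Hence $T+\Delta=t+\frac32(T-t)$ is at most the claimed size. If $T\ge n$, we replace all votes.

Otherwise, choose $\delta\in(0,1)$ such that $q=p+\delta(\one-p)$ has $|q|=T$. This additional removal only rescales the remaining election: $\omega_{\one-q}=(1-\delta)\,\omega_{\one-p}$. Round $q$ to $z$ by Lemma~\ref{lem:round}, so that $\|z-q\|\le\Delta$. If $\omega^*\in\goal$ witnesses that $p$ is a $t$-sketch, then $(1-\delta)\omega^*\in\goal$ and
\[
\|\omega_{\one-z}-(1-\delta)\omega^*\|_\infty\le t+\Delta=T-\Delta\le|z|.
\]
By Lemma~\ref{lem:absorb}, deleting the votes indicated by $z$ and adding $|z|$ suitable votes meets the goal. Proposition~\ref{prop:manip} finds such votes without knowledge of $\omega^*$. The size is $|z|\le T+\Delta$.
\end{proof}

We may run this procedure without knowing that $p$ is a $t$-sketch. It reports failure if $|p|>t$ or if the manipulation step fails, and it returns a solution otherwise.

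\begin{proof}[Proof of Theorem~\ref{thm:two}]
Run the procedure with $p=0$, $t=2k$, and $\theta=1/j$ for all $k\in\{1,\dots,n\}$ and $j\in\{16,\dots,n+16\}$. Return the smallest solution found, and let $B$ be its size. By Lemma~\ref{lem:sketch}, the runs with $k=\OPT$ give
\[
B\le2\,\OPT+48\,\OPT/j+24\lambda j
\]
for each $j$. Take $j=16+\lceil\sqrt{\OPT/\lambda}\,\rceil$.
\end{proof}

For later use, we record the bound for $j=16$:
\begin{equation}\label{eq:coarse}
\OPT\le B\le5\,\OPT+384\lambda.
\end{equation}

\subsection{Computing a good sketch}\label{sec:guess}

The next lemma shows that the pairwise statistics of any set of voters can be imitated by a selection that looks at only a few pairwise comparisons in each vote. Its proof is a boosting argument of the kind used by Trevisan \emph{et al.} \cite{ttv}, with an entropy potential that makes the error proportional to the size of the set.

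Given $k\in\{1,\dots,n\}$, $\theta\in(0,1/2]$, and a sequence $a^1,\dots,a^j$ of $j\ge0$ tests, define $p\in[0,1]^n$ by
\begin{equation}\label{eq:odds}
p_i=\frac{o_i}{1+o_i},\qquad o_i=\frac kn\,(1+\theta)^{a^1_i+\dots+a^j_i}.
\end{equation}

\begin{lemma}\label{lem:net}
For every $s\in\{0,1\}^n$ with $|s|=k$, there is a sequence of at most $2\theta^{-2}\ln(en/k)$ tests whose vector $p$ satisfies $\|p-s\|\le4\theta k$.
\end{lemma}

\begin{proof}
The potential $\Psi=\sum_i\bigl(\ln(1+o_i)-s_i\ln o_i\bigr)$ is non-negative. For the empty sequence, it equals $n\ln(1+k/n)+k\ln(n/k)\le k\ln(en/k)$.

Suppose that $\Delta=\|s-p\|>4\theta k$, and append a test $a$ with $\langle a,s-p\rangle=\Delta$. Let $\tau=\ln(1+\theta)$, so that $\theta/2\le\tau\le\theta$. The potential changes by
\begin{align*}
\sum_i\ln\bigl(1+p_i(e^{\tau a_i}-1)\bigr)-\tau\langle a,s\rangle
&\le\sum_ip_i(\tau a_i+\tau^2)-\tau\langle a,s\rangle\\
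&=-\tau\Delta+\tau^2|p|.
\end{align*}
Since $|p|\le k+\Delta$, this is at most $-\tau(\Delta/2-\theta k)\le-\theta^2k/2$. So there can be at most $2\theta^{-2}\ln(en/k)$ such steps.
\end{proof}

\noindent
\emph{Algorithm.}
We may assume that $1/\varepsilon$ is an integer. Algorithm~\ref{alg:scheme} searches exhaustively if the optimum is small, and enumerates sequences of tests otherwise.

\begin{algorithm}[ht]
\caption{Approximation scheme for \textsc{Schulze Bribery}\label{alg:scheme}}
\KwIn{Profile $P$, goal $\goal$, accuracy $\varepsilon$}
\KwOut{A solution of size at most $(1+\varepsilon)\OPT$}
\Begin{
$\theta\leftarrow\varepsilon/58$;\quad $k_0\leftarrow\lambda/\theta^2$;\quad $B\leftarrow$ size of the solution from Theorem~\ref{thm:two}\;
\If{$B\le6k_0$}{
try all sets of voters by increasing size, using Proposition~\ref{prop:manip} to replace their votes\;
\Return the first solution found\;
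}
\ForEach{integer $k$ with $B/6<k\le B$}{
\ForEach{sequence of at most $2\theta^{-2}\lceil\log(4n/k)\rceil$ tests}{
compute $p$ by \eqref{eq:odds} and run the procedure of Lemma~\ref{lem:complete} with $t=(1+4\theta)k$\;
}
}
\Return the smallest solution found\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
If $B\le6k_0$, the algorithm finds an optimal solution after trying at most $(en/\OPT)^{\OPT}$ sets. As $\OPT=O(\varepsilon^{-2}\log m)$, this is within the time bound.

Let $B>6k_0$. Since $384\lambda<k_0$, inequality \eqref{eq:coarse} gives $5\,\OPT>B-k_0>5B/6$. Thus $k_0<B/6<\OPT\le B$, and the value $k=\OPT$ is tried. By Lemmas~\ref{lem:net} and~\ref{lem:sketch}, one of its sequences yields a $(1+4\theta)k$-sketch. Since $\lambda/\theta<\theta k$, the resulting solution has size at most
\[
(1+24\theta)(1+4\theta)k+24\theta k\le(1+58\theta)k=(1+\varepsilon)\OPT.
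\]
Every $k$ that is tried exceeds $\OPT/6$, so all sequences have length $O(\varepsilon^{-2}\log(2n/\OPT))$. There are at most $m^2$ tests, and each sequence is processed in exact rational arithmetic in time polynomial in $n$, $m$, and $1/\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:additive}
For every fixed $\varepsilon\in(0,1]$, a solution of size at most $\OPT+\varepsilon n$ can be found in polynomial time.
\end{corollary}

\begin{proof}
If $B\le\varepsilon n$, return the solution from Theorem~\ref{thm:two}. If $\varepsilon n\le768\lambda$, try all $2^n=m^{O(1/\varepsilon)}$ sets of voters. Otherwise, \eqref{eq:coarse} gives $\OPT\ge\varepsilon n/10$, and Algorithm~\ref{alg:scheme} runs in polynomial time.
\end{proof}

\section{Hardness of Approximating Bribery and the Margin of Victory}\label{sec:hard}

The results of this section hold for each of the five goals. They apply even if only the value is sought: an algorithm has \emph{ratio} $R$ if it outputs a number between $\OPT$ and $R\cdot\OPT$.

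Almost-ETH \cite{man} states that, for every $\gamma<1$, no deterministic algorithm decides 3SAT with $\nu$ variables in time $O(2^{\nu^\gamma})$. It is weaker than the Exponential Time Hypothesis, which we do not assume; see \cite{man} for the reported refutation of the latter. We need two consequences. Throughout, clauses have exactly three literals, with repetitions allowed.

\begin{proposition}[{\cite{dinur}, \cite[Sect.~2]{man}}]\label{prop:sat}
Assume Almost-ETH. There is a constant $\delta\in(0,1)$ such that, for every $\gamma<1$, neither of the following can be done in time $2^{O(\nu^\gamma)}$ for 3-CNF formulas with $\nu$ clauses:
\begin{enumerate}
\item deciding satisfiability;
\item distinguishing satisfiable formulas from those in which every assignment falsifies at least $\delta\nu$ clauses.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:hardtwo}
Assume Almost-ETH, and fix $\varepsilon\in(0,1)$, $C\ge1$, and $0\le\rho<\beta\le1$. No algorithm with running time $(nm)^{O((\log n)^\rho)}$ has ratio $2-\varepsilon$, even on instances with $\OPT\ge m^C$ and $\log(n/\OPT)\le(\log n)^\beta$.
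\end{theorem}

On these instances, Theorem~\ref{thm:two} gives ratio $2+o(1)$ in polynomial time, and Theorem~\ref{thm:scheme} gives every constant ratio above $1$ in time $(nm)^{O((\log n)^\beta)}$. The next theorem shows that the additive term in Theorem~\ref{thm:two} is also nearly optimal.

\begin{theorem}\label{thm:hardlog}
Assume Almost-ETH, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm has ratio $O((\log m)^{1-\varepsilon})$.
\end{theorem}

Subsection~\ref{sec:gadget} constructs the election behind all our lower bounds. Subsections~\ref{sec:hardtwo} and~\ref{sec:hardlog} prove the two theorems, and Subsection~\ref{sec:np} adds two NP-hardness results.

\subsection{Constructing the election}\label{sec:gadget}

A \emph{selection system} consists of a set $V$ of $N$ elements, $r\ge1$ non-empty lists $\DD_1,\dots,\DD_r$ of subsets of $V$, and an integer $k\in\{1,\dots,N\}$. Fix also an integer $h\ge1$. The \emph{agents} are the elements of $V$ together with $100N$ \emph{padding agents} of each of the types $1,\dots,2h+1$. Their number is $g=(200h+101)N$. A \emph{block} is a pair $(i,Z)$, where $i\in\{1,\dots,r\}$ and $Z$ is a set of $h$ types.

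\begin{lemma}\label{lem:gadget}
There is a profile with $n=6g$ votes, six for each agent, and $m=O(4^h\sum_i|\DD_i|)$ candidates, among them $c$ and $d$, that can be constructed in time polynomial in $n$ and $m$ and has the following properties.
\begin{enumerate}
\item[(a)] If $F\subseteq V$ and every list $\DD_i$ contains a set $D$ with $|F\cap D|\ge k$, then $d$ can be made the unique winner by replacing the $6|F|$ votes of $F$.
\item[(b)] Let at most $12N$ votes be replaced. Suppose there is a block $(i,Z)$ such that, for every $D\in\DD_i$, fewer than $6k-3$ of these votes belong to agents in $D$ or to padding agents of types outside $Z$. Then $c$ is the unique winner. This also holds if fractions of votes may be replaced and are counted by their total amount.
\end{enumerate}
\end{lemma}

To succeed, a briber will have to strengthen a path from $d$ to $c$ or weaken a cut between $c$ and $d$. We make both tasks encode the same selection problem.

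\begin{proof}
\emph{Candidates.}
We use two disjoint directed networks, with parallel arcs allowed. Each has one arc for every triple $(i,Z,D)$, where $(i,Z)$ is a block and $D\in\DD_i$.
\begin{itemize}
\item $H_1$ has source $d$ and sink $t_1$. The arcs of a block are parallel, and the blocks are joined in series.
\item $H_2$ has source $c$ and sink $t_2$. The arcs of a block form a $(c,t_2)$-path, and these paths are internally disjoint.
\end{itemize}
The candidates are the nodes, together with two candidates $u_e,v_e$ for each arc $e$. Let $X_j$ be the set of candidates arising from $H_j$, and let $K_j$ be $X_j$ without the source and the sink.

\medskip

\emph{Opinions.}
Each agent either \emph{supports} or \emph{opposes} each arc. The opponents of an arc of $H_1$ and the supporters of an arc of $H_2$ are called \emph{useful} for that arc. Put $\sigma=\lceil g/2\rceil+5N$. We want every arc of $H_1$ to have exactly $\sigma$ supporters, and every arc of $H_2$ exactly $\sigma+2k-1$. The required number of useful agents is then within $7N$ of $g/2=(100h+50.5)N$, and hence between $N$ and $100(h+1)N$. So we can let the useful agents of an arc $(i,Z,D)$ be the elements of $D$ together with the right number of padding agents of types outside $Z$. Every arc has at least $g/2-7N\ge143N$ opponents.

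\medskip

\emph{Votes.}
Each agent casts three pairs of votes that mostly cancel, as in McGarvey's construction \cite{mcg}. All six rank $u_e$ above $v_e$ if and only if the agent supports $e$. We write votes from top to bottom.

For the first pair, partition the candidates into one group per node $x$, consisting of $x$ and all $u_e,v_e$ such that $e$ leaves $x$. The two votes list the groups in opposite orders. Among the arcs leaving $x$, let the agent oppose $e_1,\dots,e_j$ and support $f_1,\dots,f_l$. Within the group of $x$, the two votes read
\begin{gather*}
v_{e_1}\cdots v_{e_j}\ \ x\ \ u_{e_1}\cdots u_{e_j}\ \ (u_{f_1}v_{f_1})\cdots(u_{f_l}v_{f_l}),\\
(u_{f_l}v_{f_l})\cdots(u_{f_1}v_{f_1})\ \ x\ \ (v_{e_j}u_{e_j})\cdots(v_{e_1}u_{e_1}).
\end{gather*}
Apart from the prescribed comparisons, they agree on $(x,u_e)$ for each opposed arc $e$ leaving $x$, on some edges $(v_e,u_{e'})$ within a group, and on nothing else.

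The second pair is formed in the same way from the arcs entering $x$, except that the second vote places $x$ last in its group. It agrees on $(v_e,x)$ instead of $(x,u_e)$.

For the third pair, list $K_j$ so that $u_e$ and $v_e$ are always adjacent and in their prescribed order. Let $\overline{K}_j$ be the reverse list, except that these pairs keep their order. The padding agents of type $1$ cast
\[
t_1\ c\ t_2\ d\ K_1\ K_2\qquad\text{and}\qquad\overline{K}_2\ \overline{K}_1\ t_2\ d\ t_1\ c,
\]
and all other agents cast
\[
c\ K_1\ d\ K_2\ t_1\ t_2\qquad\text{and}\qquad t_2\ t_1\ d\ \overline{K}_2\ c\ \overline{K}_1.
\]

\medskip

\emph{Weights.}
Put $\mu=12\sigma-6g$, so that $60N\le\mu\le60N+6$. Summing over all pairs of votes, we find that only the following edges can have positive weight:
\begin{itemize}
\item \emph{critical} edges $(u_e,v_e)$, of weight $\mu$ in $H_1$ and $\mu+24k-12$ in $H_2$;
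\item the \emph{links} $(t_1,c)$ and $(t_2,d)$, of weight $200N$;
\item \emph{heavy} edges, of weight at least $286N$, namely $(x,u_e)$ and $(v_e,y)$ for each arc $e$ from $x$ to $y$, and all edges from $c$ to $K_1$ and from $d$ to $K_2$;
\item \emph{stray} edges $(v_e,u_{e'})$, where $e\ne e'$ have the same tail or the same head.
\end{itemize}

Let $\omega'$ be the weight function after a total amount of at most $12N$ votes has been replaced. Each weight has changed by at most $24N$. So critical edges now have weight in $[36N,108N]$, links in $[176N,224N]$, heavy edges at least $262N$, and unlisted edges at most $24N$. Define
\[
\tau_1=\min_{\text{blocks}}\ \max_{e}\ \omega'(u_e,v_e),\qquad
\tau_2=\max_{\text{blocks}}\ \min_{e}\ \omega'(u_e,v_e),
\]
where $e$ ranges over the arcs of the block in $H_1$ and in $H_2$, respectively.

\medskip

\emph{Winners.}
We claim that $c$ is the unique winner if $\tau_2>\tau_1$, and that $d$ is the unique winner if $\tau_1>\tau_2$.

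Each network $H_j$ has a source-to-sink path all of whose critical edges have weight at least $\tau_j$. It also has a set $Y_j$ of nodes, containing the source but not the sink, such that no arc enters $Y_j$ and every arc leaving $Y_j$ has a critical edge of weight at most $\tau_j$. To obtain $Y_1$, cut $H_1$ at a minimizing block. To obtain $Y_2$, cut each path of $H_2$ at a weakest arc. We use only these facts about the networks, so by symmetry it suffices to treat the case $\tau_2>\tau_1$.

Consider the set
\[
A=Y_1\cup\{u_e\mid\text{the tail of $e$ is in }Y_1\}\cup\{v_e\mid\text{the head of $e$ is in }Y_1\}\cup(X_2\setminus\{c\}).
\]
It contains $d$ but neither $c$ nor $t_1$, and no heavy edge or link leaves it. No stray edge leaves it either, since every arc with head in $Y_1$ has its tail in $Y_1$. The critical edges leaving $A$ are those of the arcs leaving $Y_1$. Hence $S[\omega'](x,c)\le\tau_1$ for all $x\in A$.

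From $c$, paths of strength at least $\tau_2$ lead through $H_2$ to $t_2$, on to $d$, and on to every candidate in $K_2$. So $S[\omega'](c,x)>S[\omega'](x,c)$ for all $x\in K_2\cup\{t_2,d\}$. The remaining candidates, those in $K_1\cup\{t_1\}$, are reachable from $c$ along heavy edges, whereas every edge entering $c$ has weight at most $224N$. This proves the claim.

\medskip

For (a), replace the votes of $F$ by votes that rank $u_e$ above $v_e$ in $H_1$ and $v_e$ above $u_e$ in $H_2$. In each block, some critical edge of $H_1$ gains at least $12k$, and some critical edge of $H_2$ loses at least $12k$. Thus $\tau_1\ge\mu+12k>\mu+12k-12\ge\tau_2$.

For (b), replacing a vote can raise a critical edge of $H_1$, or lower one of $H_2$, only if its agent is useful for that arc. In block $(i,Z)$, each such change totals less than $12k-6$. Thus $\tau_1<\mu+12k-6<\tau_2$.
\end{proof}

In this election, we take (G1) and (G2) with respect to $d$, and (G3) and (G4) with respect to $c$. By (b), $c$ is initially the unique winner. Hence all five goals are met if $d$ becomes the unique winner, and none is met if $c$ remains the unique winner. Property (b) also gives
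\begin{equation}\label{eq:low}
\OPT\ge6k-3\ge3k.
\end{equation}

\subsection{The factor two}\label{sec:hardtwo}

The reduction follows the pattern of birthday repetition \cite{aim}. The count of consistent partial assignments adapts an idea from Manurangsi's analysis for \textsc{Densest $k$-Subgraph} \cite{man}.

\begin{proof}[Proof of Theorem~\ref{thm:hardtwo}]
Choose a rational $\alpha\in(0,1/2)$ with $\rho<\alpha/(1-\alpha)<\beta$. Let $\varphi$ be an instance of the second problem in Proposition~\ref{prop:sat}, with $\nu$ sufficiently large. Let $r$ be a prime with $\nu^\alpha\le r\le2\nu^\alpha$, and put
\[
b=\lceil16/\delta\rceil,\qquad\ell=\lceil12r/\delta\rceil,\qquad h=\lceil2/\varepsilon\rceil.
\]
We may assume $b\le r\le\sqrt\nu$. We index the lists by the field $\mathbb F_r$.

\medskip

\emph{Subformulas.}
Split the clauses into $r^2$ groups of size at most $2\nu/r^2$, indexed by $(y,z)\in\mathbb F_r^2$. Put group $(y,z)$ into the subformulas $\varphi_{y+jz}$ for $j=0,\dots,b-1$. Each $\varphi_i$ has at most $2b\nu/r$ clauses.

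Let $I\subseteq\mathbb F_r$ with $|I|\ge r/2$. For uniformly random $(y,z)$, the $b$ points $y+jz$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $I$ with probability at most $1/b$. So at most $2\nu/b\le\delta\nu/8$ clauses are \emph{uncovered} by $I$, that is, belong to no $\varphi_i$ with $i\in I$.

\medskip

\emph{Selection system.}
A \emph{mark} consists of one of the $3\nu$ literal positions of $\varphi$ and a truth value. A partial assignment \emph{allows} a mark unless it gives the opposite value to the variable at that position. Let $V$ consist of $\Lambda$ copies of each sequence of $\ell$ marks, where $\Lambda$ is fixed below. Thus $N=(6\nu)^\ell\Lambda$, and we put $k=(3\nu)^\ell\Lambda$. The list $\DD_i$ contains the empty set and, for every satisfying assignment $f$ to the variables of $\varphi_i$, the set of those elements all of whose marks are allowed by $f$.

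Lemma~\ref{lem:gadget} yields an election with $m=2^{O(\nu/r)}$ candidates, a number that does not depend on $\Lambda$. Choose $\Lambda=2^{\Theta(\nu/r)}$ with $\Lambda\ge m^C$. Since $\ell\log\nu=o(\nu/r)$, we have $\log n=\Theta(\nu^{1-\alpha})$. By \eqref{eq:low}, $\OPT\ge m^C$ and $\log(n/\OPT)=O(\ell)=o((\log n)^\beta)$. So the instance has the required form.

\medskip

\emph{Satisfiable formulas.}
A satisfying assignment allows exactly $3\nu$ marks. The $k$ elements made of these marks lie together in one set of each list. By Lemma~\ref{lem:gadget}(a), $\OPT\le6k$.

\medskip

\emph{Formulas far from satisfiable.}
We first show that, for any choice of sets $D_i\in\DD_i$, at most $2^{-r}k$ elements lie in $r/2$ or more of them. Fix $I$ with $|I|\ge r/2$, and suppose each $D_i$ with $i\in I$ comes from an assignment $f_i$; otherwise the intersection of these sets is empty. Call a position \emph{free} if none of the $f_i$ assigns its variable, and \emph{conflicting} if two of them disagree on its variable. The number of marks at a position that are allowed by all $f_i$ is two if it is free, zero if it is conflicting, and one otherwise.

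Free positions lie in uncovered clauses, so there are at most $3\delta\nu/8$ of them. Take a total assignment that follows the $f_i$ on all variables that are assigned without conflict. It falsifies at least $7\delta\nu/8$ covered clauses, and each of these has a conflicting position. Therefore at most $3\nu-\delta\nu/2$ marks are allowed by all $f_i$, and
\[
\Bigl|\bigcap_{i\in I}D_i\Bigr|\le(1-\delta/6)^\ell k\le4^{-r}k.
\]
Summing over the at most $2^r$ sets $I$ proves the assertion.

Now replace at most $(2-\varepsilon)6k\le12N$ votes, of which $B_0$ belong to $V$ and $B_1$ to padding agents. Let $D_i$ be a set in $\DD_i$ whose agents have the most replaced votes. On average over $i$, and hence for some $i$, this number is at most $B_0/2+6\cdot2^{-r}k$. Let $Z$ consist of the $h$ types with the most replaced votes. The other types have at most $\frac{h+1}{2h+1}B_1\le(\frac12+\frac\varepsilon8)B_1$ replaced votes. For block $(i,Z)$, each count in Lemma~\ref{lem:gadget}(b) is thus at most
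\[
\Bigl(\frac12+\frac\varepsilon8\Bigr)(2-\varepsilon)\,6k+6\cdot2^{-r}k\le\Bigl(1-\frac\varepsilon4+2^{-r}\Bigr)6k<6k-3.
\]
So $c$ remains the unique winner, and $\OPT>(2-\varepsilon)6k$.

\medskip

An algorithm as in the theorem would distinguish the two cases in total time $2^{O(\nu^{\gamma})}$, where $\gamma=(1-\alpha)(1+\rho)<1$. This contradicts Proposition~\ref{prop:sat}.
\end{proof}

\subsection{The logarithmic term}\label{sec:hardlog}

Here we create the gap by hashing, an idea that Marx \cite{marx} used for monotone circuits.

\begin{proof}[Proof of Theorem~\ref{thm:hardlog}]
We may assume that $\varepsilon$ is rational. Take a 3-CNF formula with $\nu$ clauses, $\nu$ sufficiently large. Put $\alpha=\varepsilon/4$, $\kappa=\lceil\nu^\alpha\rceil$, and $h=\lceil\nu^{1-\alpha}\rceil$. Split the clauses into $\kappa$ parts of size at most $h$. Let $\Gamma$ be the graph with one vertex for each satisfying assignment of each part, in which consistent assignments of different parts are adjacent. The formula is satisfiable if and only if $\Gamma$ has a clique of size $\kappa$. Name the vertices by distinct integers between $1$ and $M=\kappa8^h$.

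Put $k=\binom\kappa2$. Let $V$ consist of the edges of $\Gamma$ and $k+h$ dummy elements. We use one list for each of the first $2h^2\lceil\log M\rceil+1$ primes. For every set $R$ of at most $\kappa$ residues modulo the prime, its list contains the set of all edges whose endpoints both have residues in $R$. The primes are bounded by a polynomial in $\nu$, so the lists have total length $\nu^{O(\kappa)}=2^{O(h)}$. Lemma~\ref{lem:gadget} yields an election with $n,m=2^{O(h)}$.

If $\Gamma$ has a $\kappa$-clique, its $k$ edges lie together in one set of each list. Hence $\OPT\le6k\le3\kappa^2$.

Suppose that it has none, and replace at most $h$ votes. Let $F$ be the set of edges that have a replaced vote. The product of the positive differences between the at most $2h$ endpoints of $F$ is at most $M^{2h^2}$. Hence one of our primes does not divide it, and the endpoints have distinct residues modulo this prime. For each set $D$ in its list, the edges in $F\cap D$ span at most $\kappa$ vertices, so $|F\cap D|\le k-1$. Choose $Z$ to contain all types that have a replaced vote. Each count in Lemma~\ref{lem:gadget}(b) is then at most $6k-6$. Hence $\OPT>h$.

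In the first case, an algorithm of ratio $O((\log m)^{1-\varepsilon})$ outputs $O(\kappa^2h^{1-\varepsilon})=o(h)$, because $2\alpha<\varepsilon(1-\alpha)$. If it ran in polynomial time, it would decide satisfiability in time $2^{O(\nu^{1-\alpha})}$, contrary to Proposition~\ref{prop:sat}.
\end{proof}

\subsection{Exact solutions and weighted voters}\label{sec:np}

Where Theorem~\ref{thm:scheme} gives a polynomial-time approximation scheme, the exact problem is still hard.

\begin{proposition}\label{prop:dense}
Computing $\OPT$ is NP-hard even on instances with $\OPT\ge n/1204$.
\end{proposition}

\begin{proof}
It is NP-hard to decide whether a graph with $2\kappa$ vertices and $r\ge1$ edges has an independent set of size $\kappa$. Let $V$ consist of $\Lambda=r+3$ copies of each vertex, and put $k=\kappa\Lambda$ and $h=1$. The list of an edge $xy$ has two sets: $V$ without the copies of $x$, and $V$ without the copies of $y$. Then $n=3612k$, so $\OPT\ge n/1204$ by \eqref{eq:low}. An independent set of size $\kappa$ gives $\OPT\le6k$ by Lemma~\ref{lem:gadget}(a).

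Conversely, take a solution of size at most $6k$, and let $Z$ consist of a type with the most replaced votes. By Lemma~\ref{lem:gadget}(b), each list has a set $D_i$ such that at least $6k-3$ replaced votes belong to $D_i$ or to padding agents of types outside $Z$. So at most three replaced votes belong to the type in $Z$, at most nine to padding agents, and at most three to $V\setminus D_i$. Hence at least $6k-12-3r>6(\kappa-1)\Lambda$ belong to $\bigcap_iD_i$. This intersection thus contains copies of at least $\kappa$ vertices, and these vertices are independent.
\end{proof}

In \emph{weighted} bribery \cite{fhh}, each vote is multiplied by its voter's weight in the majority graph, and $\OPT$ is still the least number of voters to be bribed. The next result shows that Theorem~\ref{thm:scheme} does not extend to this setting unless all of NP can be decided in quasi-polynomial time.

\begin{proposition}\label{prop:weights}
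For weighted voters, it is NP-hard to approximate $\OPT$ within any constant ratio, even if there are only two different weights and they are written in unary.
\end{proposition}

\begin{proof}
Let $D_1,\dots,D_r$ be non-empty subsets of $V$, and let $\eta$ be the least size of a set that meets them all. Approximating $\eta$ within any constant is NP-hard (see, e.g., \cite{ds}). Apply Lemma~\ref{lem:gadget} with $\DD_i=(D_i)$ and $k=h=1$. Turn each vote of an agent in $V$ into one voter of weight $N$, and each vote of a padding agent into $N$ voters of weight $1$. This multiplies the weight function by $N$.

Property (a) gives $\OPT\le6\eta$. If fewer than $\eta\le N$ voters are bribed, then some $D_i$ contains no agent with a bribed voter, and the bribed padding voters amount to less than one original vote. By the fractional form of (b), $c$ remains the unique winner. Thus $\eta\le\OPT\le6\eta$.
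\end{proof}

\section{Conclusion}

The property that makes Schulze voting easy to manipulate also limits its resistance to bribery. With unweighted voters, bribery and the margin of victory have a quasi-polynomial approximation scheme, which is polynomial when the optimum is a constant fraction of the electorate. Under Almost-ETH, the threshold for polynomial time is ratio $2$ for large optima and ratio $(\log m)^{1-o(1)}$ in general, and every constant ratio below $2$ requires quasi-polynomial time.

\end{document}
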